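# Outlier-robust Kalman Filtering through Exact Bayes

Claude

*Autonomous unpublished manuscript*

## Abstract

The weighted observation likelihood filter (WoLF) makes the Kalman filter robust by tempering each measurement with a weight that depends on that measurement. It was derived as a generalised Bayes rule. We ask whether it is the ordinary Bayesian filter of some measurement model, and we settle the question by an integral test for all continuous unimodal robust weights in every dimension. When a model exists it is unique: it describes a sensor that averages a noisy signal and stops early when the average is surprising. The critical weights are those of the law of the iterated logarithm. Huber's weight passes the test, while the inverse multi-quadratic weight misses by a $\log\log$ factor. For the latter we find the exact threshold below which the filter becomes more confident in some hypothesis whatever it observes. We also give a robust filter whose likelihood, Gaussian posterior and evidence are all exact and in closed form.

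## 1 Introduction

In a linear Gaussian state-space model (SSM), the Kalman filter (KF) is cheap and returns the true posterior, but one outlier can move it arbitrarily far. Robust filters usually keep the low cost and give up exactness. The classical route assumes heavy-tailed noise and approximates the posterior by a Gaussian (Masreliez, 1975; West, 1981).

A newer route uses generalised Bayes (Bissiri et al., 2016), in which a loss takes the role of the likelihood. The WoLF of Duran-Martin et al. (2024) divides the measurement covariance by a squared weight $W^2(y_t,\hat y_t)$, where $\hat y_t$ is the predicted measurement. Its update is Gaussian and its posterior influence function is bounded. Related updates appear in Reimann and Reich (2026) and Yiu et al. (2026).

McAlinn and Takanashi (2026) show that a generalised posterior is an ordinary posterior precisely when some data-only term turns the loss into a negative log-likelihood. For WoLF, the existence of such a term is an integral equation for an unknown positive measure, which their result does not decide. The answer determines whether the reported uncertainty can be a conditional probability at all, and whether the filter has a marginal likelihood. Appendix A discusses further related work.

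In this paper, we solve that equation. We obtain:

1. a necessary and sufficient condition on the weight for WoLF to be exactly Bayesian;
2. the unique measurement model when the condition holds;
3. a sharp threshold for a stronger form of incoherence in the inverse multi-quadratic filters;
4. a robust weight with closed-form likelihood and evidence.

Section 2 defines exactness, Section 3 states the general results, and Section 4 works out examples. Proofs are in Appendix B.

## 2 Background: Weighted filtering in SSMs

We write $|\cdot|$ for the Euclidean norm and $p_r(x)=\mathcal N(x\mid 0,rI_d)$.

### 2.1 The weighted observation likelihood filter

The state $\theta_t\in\mathbb R^m$ follows $\theta_t=F_t\theta_{t-1}+\phi_t$, where $\theta_0$ is Gaussian and $\phi_t\sim\mathcal N(0,Q_t)$ is independent of the past. The nominal law of $y_t\in\mathbb R^d$ is $\mathcal N(H_t\theta_t,R_t)$. WoLF keeps the KF predict step, sets $\hat y_t=H_t\mu_{t|t-1}$ and $W_t=W(y_t,\hat y_t)$, and updates

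$$
\Sigma_t^{-1}=\Sigma_{t|t-1}^{-1}+W_t^2H_t^\top R_t^{-1}H_t,\qquad
\mu_t=\mu_{t|t-1}+W_t^2\,\Sigma_tH_t^\top R_t^{-1}(y_t-\hat y_t).
$$

We assume that $\Sigma_{t|t-1}$ and $R_t$ are positive definite and that $H_t$ has rank $d$.

Fix one step, drop its index, and let $\pi=\mathcal N(\mu,\Sigma)$ be the prior predictive. Define

$$
u=R^{-1/2}(y-\hat y),\qquad \xi=R^{-1/2}H(\theta-\mu),\qquad w(u)=W^2(y,\hat y).
$$

Under $\pi$ we have $\xi\sim\mathcal N(0,S)$ with $S\succ0$. From now on, "weight" refers to $w$. With

$$
L_\xi(s,x)=\exp\big(\xi\cdot x-s|\xi|^2/2\big),\qquad z(u)=\big(w(u),\,w(u)u\big),
$$

the WoLF posterior is

$$
q(d\theta\mid u)\propto L_\xi(z(u))\,\pi(d\theta).\tag{1}
$$

A Borel weight $w\ge0$ is **robust** if $\bar w=\sup w$ and $\kappa=\sup|u|w(u)$ are finite. These are the conditions under which Duran-Martin et al. (2024, Theorem 3.2) bound the posterior influence function. A robust weight is **admissible** if it is continuous and unimodal, meaning that every set $\{w\ge s\}$ is convex.

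### 2.2 Exact measurement models

A measurement model is any Markov kernel $K(du\mid\theta)$. It need not be additive or have a density, and it may depend on past measurements.

We call $K$ **exact** if, under $\pi(d\theta)K(du\mid\theta)$, the conditional law of $\theta$ given $u$ is (1) and $w(u)>0$ almost surely. We call $w$ **Bayesian** if it has an exact model.

The requirement $w(u)>0$ only removes clutter that is independent of the state. By Lemma B.1, if a robust weight is not Bayesian, then (1) is a true posterior only in models where the filter almost surely ignores the measurement.

## 3 The stopped-sensor model

### 3.1 A sensor for which WoLF is exact

Consider a sensor that records $X_s=s\xi+B_s$, where $B$ is a standard Brownian motion in $\mathbb R^d$. Reporting the average $X_s/s$ at time $s=1$ gives the nominal Gaussian model. Suppose instead that it reports

$$
U=X_\tau/\tau,\qquad \tau=\inf\{s>0:\ w(X_s/s)<s\}.\tag{2}
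$$

The more surprising the running average, the sooner the sensor stops. Write $\mathbb P_\xi$ for the law of $X$.

**Proposition 3.1.** *Let $w$ be admissible with $\mathbb P_0(\tau>0)=1$. Then the law of $U$ under $\mathbb P_\xi$ is an exact model. If every measurement is generated as $y_t=\hat y_t+R_t^{1/2}U$ with a fresh Brownian motion, then for every $t$ the output of WoLF satisfies*

$$
p(\theta_t\mid y_{1:t})=\mathcal N(\theta_t\mid\mu_t,\Sigma_t).
$$

In this SSM, WoLF is the minimum mean squared error filter, and its credible regions have exact conditional coverage.

### 3.2 The choice of weighting function

The construction fails if the sensor stops at once. Our main result says when this happens, and shows that no other construction can work.

**Theorem 3.2.** *For an admissible weight $w$, the following are equivalent.*

*(a) The weight $w$ is Bayesian.*

*(b) We have $|u|^2w(u)\to\infty$ as $|u|\to\infty$, and*

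$$
\int_{\mathbb R^d}\mathcal N\big(u\mid 0,\ I_d/w(u)\big)\,du<\infty.\tag{3}
$$

*(c) We have $\mathbb P_0(\tau>0)=1$.*

*If they hold, (2) is the only exact model, up to a $\pi$-null set of states. If they fail, no Borel weight $0\le\tilde w\le w$ is Bayesian.*

In the original variables, (3) reads $\int\mathcal N(y\mid\hat y,R/W^2(y,\hat y))\,dy<\infty$. For a radial weight with $|u|^2w(u)=A(|u|)$, it becomes

$$
\int^\infty A(\rho)^{d/2}e^{-A(\rho)/2}\,\frac{d\rho}{\rho}<\infty.\tag{4}
$$

This is the Kolmogorov–Petrovsky test, the sharp form of the law of the iterated logarithm. Theorem 3.2 requires neither radial symmetry nor monotonicity of $A$.

**Corollary 3.3.**

*(i) A robust weight with $\sup|u|^2w(u)<\infty$ is not Bayesian.*

*(ii) Suppose that $w$ is admissible and that, for large $|u|$,*

$$
w(u)=\frac{2\log\log|u|+\beta\log\log\log|u|}{|u|^2}.
$$

*Then $w$ is Bayesian if and only if $\beta>d+2$.*

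A large residual shifts the posterior mean by an amount of order $|u|w(u)$. This influence can therefore vanish at infinity in an exact filter, and the critical rate is $2\log\log|u|/|u|$.

### 3.3 Theoretical properties

Since the exact model is unique, each Bayesian weight carries a definite assumption about outliers. For radial weights it can be read off directly.

**Proposition 3.4.** *Let $w$ be admissible, Bayesian, radial and eventually strictly decreasing in $|u|$. For all large $\rho$,*

$$
\mathbb P\big(\chi_d^2>A(\rho)\big)\le\mathbb P_0(|U|>\rho)\le2\int_{|u|>\rho}\mathcal N\big(u\mid0,I_d/w(u)\big)\,du.
$$

*In particular, if $A(\rho)\sim2\alpha\log\rho$ with $\alpha>0$, then $\mathbb P_0(|U|>\rho)=\rho^{-\alpha+o(1)}$.*

We next ask how badly a non-Bayesian weight can fail. Borrowing a term from Kadane et al. (1996), we call a bounded Borel function $f(\theta)$ a **foregone conclusion** if

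$$
\int f\,dq(\cdot\mid u)\ge\int f\,d\pi\quad\text{for every }u,
$$

with strict inequality for some $u$. After rescaling to $[0,1]$, $f$ describes a randomised hypothesis whose probability some measurements raise and none can lower.

**Theorem 3.5.** *Let $w(u)=(1+u^\top Mu)^{-1}$ with $M\succ0$. A foregone conclusion exists if and only if $\operatorname{tr}M\ge1$. In that case it can be chosen so that the inequality is strict for every $u$.*

## 4 Examples

### 4.1 The three original weights

Duran-Martin et al. (2024) propose an inverse multi-quadratic weight (IMQ), its Mahalanobis version (MD), and a thresholded weight (TMD). All three have bounded $|u|^2w(u)$, so none is Bayesian for any value of the tuning parameter $c$.

IMQ corresponds to $M=R/c^2$ and MD to $M=I_d/c^2$. Hence IMQ has a foregone conclusion exactly when $c^2\le\operatorname{tr}R$, and MD exactly when $c^2\le d$. Neither threshold depends on the prior. Above it, these filters have no foregone conclusion and still have no exact model.

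### 4.2 Huber and logarithmic weights

The weights

$$
w(u)=\min\{1,c/|u|\}\qquad\text{and}\qquad w(u)=\frac{c^2}{|u|^2}\log\Big(1+\frac{|u|^2}{c^2}\Big)
$$

are admissible and satisfy Theorem 3.2(b) for every $c>0$. By Proposition 3.4, their exact models at $\xi=0$ have tails $e^{-c\rho/2+o(\rho)}$ and $\rho^{-c^2+o(1)}$ respectively. Every polynomial tail index is therefore compatible with an exact Gaussian filter of bounded influence.

### 4.3 A weight with closed-form evidence

Let $\mathsf W_0$ be the Lambert function, the inverse of $x\mapsto xe^x$ on $[0,\infty)$. For $c\ge0$, define

$$
w(u)=\begin{cases}1,&|u|\le c,\\[2pt] \dfrac d{|u|^2}\,\mathsf W_0\Big(\dfrac{e^{c^2/d}|u|^2}{d}\Big),&|u|>c,\end{cases}
\qquad
b(u)=\begin{cases}1-e^{(|u|^2-c^2)/2},&|u|\le c,\\[2pt] \dfrac{|u|^2w(u)}{d+|u|^2w(u)},&|u|>c.\end{cases}\tag{5}
$$

**Proposition 4.1.** *The weight (5) is admissible and Bayesian. Its exact model and one-step evidence are*

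$$
\begin{aligned}
p(y_t\mid\theta_t,y_{1:t-1})&=b(u_t)\,\mathcal N\big(y_t\mid H_t\theta_t,\ R_t/w(u_t)\big),\\
p(y_t\mid y_{1:t-1})&=b(u_t)\,\mathcal N\big(y_t\mid\hat y_t,\ H_t\Sigma_{t|t-1}H_t^\top+R_t/w(u_t)\big).
\end{aligned}
$$

The update agrees with the KF whenever $|u_t|\le c$. For large residuals $w(u)\sim2d\log|u|/|u|^2$, so their influence tends to zero. The product of the one-step evidences is a normalised likelihood for $F_t$, $Q_t$, $R_t$ and $c$, computed at the same order of cost as the KF.

| Weight | $\lvert u\rvert^2w(u)$ at infinity | Bayesian | Tail at $\xi=0$ |
|---|---|---|---|
| IMQ, MD, TMD | bounded | no | no model |
| Lambert (5) | $\sim2d\log\lvert u\rvert$ | yes | $\rho^{-d+o(1)}$ |
| Logarithmic | $\sim2c^2\log\lvert u\rvert$ | yes | $\rho^{-c^2+o(1)}$ |
| Huber | $c\lvert u\rvert$ | yes | $e^{-c\rho/2+o(\rho)}$ |

## 5 Conclusion

We characterised the admissible weights for which WoLF is an ordinary Bayesian filter, and identified its unique measurement model. Bounded influence, closed-form Gaussian updates and exact inference can hold together, provided that the weight does not decay too fast.

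The results have four limitations.

1. The exact model depends on $\hat y_t$. This is forced, because the precision that WoLF assigns to a measurement depends on $\hat y_t$.
2. Exactness is a property of the tail of the weight. It does not rank weights by accuracy on other data, and we report no experiments.
3. For discontinuous or multimodal weights we give only necessary conditions.
4. Matrix-valued weights and measurement matrices of rank below $d$ are not treated.

# Supplementary Materials

Appendix A places the results and tools in the literature. Appendix B contains the proofs.

## A Background on related results

**Exact updates.** Lemma B.1 is the observation of McAlinn and Takanashi (2026, Theorem 1) with an arbitrary base measure. Proposition 3.1 applies the classical fact that stopping rules do not affect posteriors (Berger and Wolpert, 1988). Han et al. (2015) preserve exact Gaussian posteriors with a sensor whose transmissions depend on the residual. There, a transmitted measurement receives full weight and has unbounded influence. Duran-Martin et al. (2024, Appendix B) motivate the MD weight as a plug-in estimate in a scale-mixture model, which is an approximation.

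**Wald's identity.** Christensen et al. (2023) prove that Wald's identity determines the first-passage density, among continuous functions, for one-sided $C^1$ boundaries of at most linear growth in one dimension. A related uniqueness result is *Completeness for a Brownian motion with polygonal stopping boundaries* (Sequential Analysis 20, 201–208, 2001). In our problem the boundary can touch the starting point, and the main issue is whether a solution exists.

**Integral tests.** The radial, monotone case of (b)⇔(c) is classical (Itô and McKean, 1965); see also Abdulla (2005). For general domains, Evans and Gariepy (1982) give a criterion in terms of thermal capacities. We prove (3) directly, using a variance bound in the style of Kipnis and Varadhan (1986).

**Special boundaries.** Proposition 4.1 uses the method of images (Lerche, 1986). At $c=0$, its normalisation is the mean-value formula for the heat ball (Watson, 1973). In dimension one, the constant in Theorem 3.5 is also the threshold for a finite mean exit time from a square-root boundary (Breiman, 1967; Shepp, 1967).

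## B Proofs of theoretical results

### B.1 Proof of Proposition 3.1

**Lemma B.1.** *Let $w$ be robust. Then (1) is the posterior under $K$ if and only if $K(du\mid\theta)=L_\xi(z(u))\,\nu(du)$ for $\pi$-almost every $\theta$, where $\nu$ is a probability measure with*

$$
\int L_\xi(z(u))\,\nu(du)=1\qquad\text{for all }\xi\in\mathbb R^d.\tag{6}
$$

*If such a $\nu$ has $\nu(w>0)>0$, then $w$ is Bayesian.*

*Proof.* Sufficiency is Bayes' theorem. Conversely, let $\nu$ be the marginal law of $u$ divided by the normalising constant of (1). The joint law is then $L_\xi(z(u))\,\pi(d\theta)\,\nu(du)$. This gives the formula for $K$, and gives (6) for Lebesgue-almost every $\xi$.

Since $z$ is bounded, $L_\xi(z(u))$ lies between positive constants, locally uniformly in $\xi$. Thus $\nu$ is finite and the integral is continuous in $\xi$. So (6) holds everywhere, and $\xi=0$ shows that $\nu$ has mass one.

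Finally, $L_\xi(z(u))=1$ on $\{w=0\}$. Conditioning $\nu$ on $\{w>0\}$ therefore preserves (6). ∎

*Proof of Proposition 3.1.* Almost surely $0<\tau\le\bar w$, so continuity gives $w(U)=\tau$ and $z(U)=(\tau,X_\tau)$. The Cameron–Martin formula and optional stopping give, for bounded Borel $f$,

$$
\mathbb E_\xi f(U)=\mathbb E_0\big[f(U)L_\xi(\tau,X_\tau)\big]=\mathbb E_0\big[f(U)L_\xi(z(U))\big].
$$

Lemma B.1 now shows that the model is exact. The filtering claim follows by induction on $t$: given $y_{1:t-1}$, the predict step is exact and $\hat y_t$ is a constant. ∎

### B.2 Proof of Theorem 3.2

The first two lemmas show that any solution of (6) must be an exit law of Brownian motion. The next two establish the integral test. Throughout, $w$ is admissible. Define

$$
C=\{(s,x):s>0,\ w(x/s)\ge s\}\ \cup\ \{(0,x):|x|\le\kappa\}.
$$

This set is closed and lies in $[0,\bar w]\times\{|x|\le\kappa\}$. Its time sections $C_s$ are convex.

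**Lemma B.2.** *Let $\eta$ be a finite signed measure on $C$ with $\int L_\xi\,d\eta=0$ for all $\xi\in\mathbb R^d$. For every $r>0$, the integrable function*

$$
g_r(x)=\int_{s<r}p_{r-s}(x-x')\,\eta(ds,dx')
$$

*vanishes outside $C_r$.*

*Proof.* As $C$ is compact, the hypothesis extends analytically to $\zeta\in\mathbb C^d$, with $|\xi|^2$ replaced by the bilinear square $\zeta\cdot\zeta$. Hence the entire function $G(\zeta)=\int e^{\zeta\cdot x}g_r(x)\,dx$ has two representations:

$$
G(\zeta)=\int_{s<r}e^{\zeta\cdot x'+(r-s)\zeta\cdot\zeta/2}\,d\eta=-\int_{s\ge r}e^{\zeta\cdot x'+(r-s)\zeta\cdot\zeta/2}\,d\eta.
$$

Use the first when $\operatorname{Re}(\zeta\cdot\zeta)\le0$ and the second otherwise. In both cases,

$$
|G(\zeta)|\le|\eta|(C)\,e^{\kappa|\operatorname{Re}\zeta|}.
$$

By the Paley–Wiener–Schwartz theorem (Hörmander, 1990, Theorem 7.3.1), an entire function with this bound is the Laplace transform of a distribution supported in $\{|x|\le\kappa\}$. So $g_r=0$ almost everywhere outside that ball.

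Now fix $x_0\notin C_r$. There is $\delta>0$ such that every $(s,x')\in C$ with $s<r$ has either $r-s\ge\delta$ or $|x_0-x'|\ge\delta$. For complex $x$ with $|x-x_0|<\delta/4$, the real part of $(x-x')\cdot(x-x')$ is at least $-\delta^2/16$ in the first case and at least $\delta^2/2$ in the second. The kernels $p_{r-s}(x-x')$ are thus uniformly bounded for such $x$. It follows that $g_r$ is real-analytic off $C_r$.

Every component of the complement of a compact convex set is unbounded. Hence $g_r$ vanishes on all of that complement. ∎

For $z=(s,x)\in C$, let $\mathbb P^z$ be the law of a driftless Brownian motion $(X_r)_{r\ge s}$ with $X_s=x$. Put $T=\inf\{r>s:(r,X_r)\notin C\}$, and let $\Pi_z$ be the law of $(T,X_T)$. In particular, $\Pi_{(0,0)}$ is the law of $(\tau,X_\tau)$ under $\mathbb P_0$.

**Lemma B.3.** *For $\eta$ as in Lemma B.2, $\int\Pi_z\,\eta(dz)=0$. Moreover, $\Pi_{z(u)}=\delta_{z(u)}$ whenever $w(u)>0$.*

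*Proof.* Fix $n$ and let $r_k=k2^{-n}$. Let $T_n$ be the first $r_k>s$ with $X_{r_k}\notin C_{r_k}$. For $k\ge1$, define signed measures

$$
a_k(dx)=\int_{s<r_k}\mathbb P^z(X_{r_k}\in dx,\ T_n\ge r_k)\,\eta(dz).
$$

Then $a_1$ has density $g_{r_1}$. By the Markov property,

$$
a_{k+1}=(\mathbf 1_{C_{r_k}}a_k)*p_{2^{-n}}+\int_{r_k\le s<r_{k+1}}p_{r_{k+1}-s}(\cdot-x')\,\eta(ds,dx').
$$

The functions $g_{r_k}$ satisfy the same recursion, because Lemma B.2 makes the indicator redundant. Thus $a_k$ has density $g_{r_k}$ for all $k$, and

$$
\int\mathbb P^z(T_n=r_k,\ X_{r_k}\in dx)\,\eta(dz)=\mathbf 1\{x\notin C_{r_k}\}\,a_k(dx)=0.
$$

Summing over $k$ gives $\int\mathbb E^zf(T_n,X_{T_n})\,\eta(dz)=0$ for bounded continuous $f$. The times at which a path is outside $C$ form an open set, so $T_n\downarrow T$. Dominated convergence proves the first claim.

For the second, let $s=w(u)>0$. The open convex set $\{w>s\}$ does not contain $u$. So there is a unit vector $e$ with $w(u')\le s$ whenever $e\cdot(u'-u)\ge0$. Under $\mathbb P^{z(u)}$, the process $e\cdot(X_r-ru)$ is a Brownian motion with constant drift, started from zero at time $s$. It is almost surely positive at times $r>s$ arbitrarily close to $s$. At those times $w(X_r/r)\le s<r$. Hence $T=s$. ∎

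**Lemma B.4.** *If $|u|^2w(u)\to\infty$, then $w>0$ everywhere and, for every $s>0$,*

$$
\mathbb P_0(\tau<s)\le2\int_{\{w<s\}}\mathcal N\big(u\mid0,I_d/w(u)\big)\,du.
$$

*Proof.* The weight is positive outside a ball, and hence everywhere by unimodality. Put $v=1/w$, which has convex sublevel sets, and define

$$
J(r,x)=\int_{\{v>r\}}p_{v(u)-r}(u-x)\,du.
$$

We first show that

$$
v(x)>r\quad\Longrightarrow\quad J(r,x)\ge\tfrac12.\tag{7}
$$

By separation, $v\ge v(x)$ on a closed half-space whose boundary contains $x$. Let $e$ be a unit vector pointing into it. For $0\le\rho\le\rho'$, convexity of the sublevel sets gives

$$
v(x+\rho e)\le\max\{v(x),v(x+\rho'e)\}=v(x+\rho'e).
$$

So $\sigma(\rho)=v(x+\rho e)-r$ is positive, continuous and non-decreasing.

The function $a(\rho)=\rho/\sqrt{\sigma(\rho)}$ is continuous and locally of bounded variation. It starts at $0$, tends to infinity by hypothesis, and satisfies $da\le\sigma^{-1/2}d\rho$ as measures. Therefore

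$$
\int_0^\infty p_{\sigma(\rho)}(\rho e)\,\rho^{d-1}d\rho
=\int_0^\infty\frac{a(\rho)^{d-1}e^{-a(\rho)^2/2}}{(2\pi)^{d/2}}\,\frac{d\rho}{\sqrt{\sigma(\rho)}}
\ge\int_0^\infty\frac{a^{d-1}e^{-a^2/2}}{(2\pi)^{d/2}}\,da.
$$

Integrating over the hemisphere of directions $e$ proves (7).

By time inversion, $Y_r=rB_{1/r}$ is a standard Brownian motion. The event $\{\tau<s\}$ says that $v(Y_r)>r$ for some $r>1/s$, and by continuity $r$ may be taken rational. For $r'>r$, the Chapman–Kolmogorov equation gives

$$
\mathbb E\big[J(r',Y_{r'})\mid Y_{[0,r]}\big]=\int_{\{v>r'\}}p_{v(u)-r}(u-Y_r)\,du\le J(r,Y_r).
$$

It also gives $\mathbb EJ(r,Y_r)=\int_{\{v>r\}}p_{v(u)}(u)\,du$. If this is infinite at $r=1/s$, there is nothing to prove. Otherwise $(J(r,Y_r))_{r\ge1/s}$ is a nonnegative supermartingale, and the result follows from (7) and the maximal inequality. ∎

**Lemma B.5.** *Condition (c) implies condition (b).*

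*Proof.* **Growth.** Suppose that $|u_n|\to\infty$ and $|u_n|^2w(u_n)<D$ for a constant $D$. Put $s_n=D/|u_n|^2$. The closed convex set $\{w\ge s_n\}$ misses $u_n$, so it misses a half-space whose boundary contains $u_n$. Since $B_{s_n}/s_n\sim\mathcal N(0,I_d/s_n)$,

$$
\mathbb P_0(\tau\le s_n)\ge\mathbb P\big(\mathcal N(0,1)>\sqrt D\big).
$$

As $s_n\to0$, this contradicts (c).

**A variance bound.** The process $V_t=e^{t/2}B_{e^{-t}}$ is stationary Gaussian, with marginal $\gamma=\mathcal N(0,I_d)$ and correlation $e^{-|t-t'|/2}I_d$. Define

$$
f_t(x)=|x|^2\,\mathbf 1\{w(e^{t/2}x)<e^{-t}\},\qquad\Lambda_N=\int_0^Nf_t(V_t)\,dt.
$$

Under (c), the integrand vanishes for all large $t$, so $\Lambda_\infty<\infty$ almost surely.

Let $f_{t,k}$ be the projection of $f_t$ onto the Hermite polynomials of total degree $k$ in $L^2(\gamma)$. Mehler's formula gives

$$
\operatorname{Cov}\big(f_t(V_t),f_{t'}(V_{t'})\big)=\sum_{k\ge1}e^{-k|t-t'|/2}\langle f_{t,k},f_{t',k}\rangle.
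$$

Bounding each inner product by the average of the two squared norms yields

$$
\operatorname{Var}\Lambda_N\le4\int_0^N\sum_{k\ge1}\frac{\|f_{t,k}\|^2}{k}\,dt.
$$

Fix $t$ and $n$. Put $g=\sum_{k=1}^nf_{t,k}/k$ and $E=\sum_{k=1}^n\|f_{t,k}\|^2/k$. Then $E=\langle f_t,g\rangle=\|\nabla g\|^2\ge\|g\|^2$. Gaussian integration by parts gives

$$
\int|x|^2g^2\,d\gamma=d\|g\|^2+2\int g\,x\cdot\nabla g\,d\gamma\le(d+2)E+\tfrac12\int|x|^2g^2\,d\gamma.
$$

Since $0\le f_t\le|x|^2$, the Cauchy–Schwarz inequality now gives

$$
E^2\le\int f_t\,d\gamma\int f_tg^2\,d\gamma\le(2d+4)\,E\int f_t\,d\gamma.
$$

Letting $n\to\infty$, we conclude that $\operatorname{Var}\Lambda_N\le(8d+16)\,\mathbb E\Lambda_N$.

**Integrability.** If $\mathbb E\Lambda_N\to\infty$, Chebyshev's inequality would force $\Lambda_\infty=\infty$ almost surely. Hence

$$
\mathbb E\Lambda_\infty=\int_{\mathbb R^d}\int_0^1\mathbf 1\{s>w(u)\}\,|u|^2\Big(\frac s{2\pi}\Big)^{d/2}e^{-s|u|^2/2}\,ds\,du<\infty.
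$$

For large $|u|$, the interval from $w(u)$ to $w(u)+2/|u|^2$ lies in $[0,1]$. Its contribution to the inner integral is at least $2(1-e^{-1})\,\mathcal N(u\mid0,I_d/w(u))$. The integrand of (3) is also bounded, so (3) follows. ∎

*Proof of Theorem 3.2.* Letting $s\downarrow0$ in Lemma B.4 gives (b)⇒(c). Lemma B.5 gives (c)⇒(b), and Proposition 3.1 gives (c)⇒(a).

Now let $0\le\tilde w\le w$ be Bayesian. Write $\tilde z(u)=(\tilde w(u),\tilde w(u)u)$, which lies in $C$. Take any exact model, with $\nu$ as in Lemma B.1, so that $\tilde w>0$ holds $\nu$-almost surely. By (6), Lemma B.3 applies to $\eta=\tilde z_\#\nu-\delta_{(0,0)}$, where $\tilde z_\#\nu$ is the image measure. It gives

$$
\Pi_{(0,0)}=\int\Pi_{\tilde z(u)}\,\nu(du).
$$

The right side is carried by strictly positive times, so (c) holds. This proves (a)⇒(c) and the claim about smaller weights.

When $\tilde w=w$, the right side equals $z_\#\nu$ by the second part of Lemma B.3. Applying $(s,x)\mapsto x/s$ shows that $\nu$ is the law of $U$ under $\mathbb P_0$. This proves uniqueness. ∎

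### B.3 Proofs of Corollary 3.3 and Proposition 3.4

For Corollary 3.3(i), write

$$
L_\xi(z(u))=\exp\big(w(u)|u|^2/2-w(u)|u-\xi|^2/2\big).
$$

This is uniformly bounded, and it tends to zero as $|\xi|\to\infty$ wherever $w(u)>0$. Dominated convergence in (6) forces $\nu(w=0)=1$.

For (ii), the substitution $a=\log\log\rho$ makes (4) comparable to $\int^\infty a^{(d-\beta)/2}da$. This is finite exactly when $\beta>d+2$. ∎

For Proposition 3.4, let $s$ be the value of $w$ at radius $\rho$. For large $\rho$ we have $\{w<s\}=\{|u|>\rho\}$, so $\{|U|>\rho\}=\{\tau<s\}$. The upper bound is Lemma B.4. The lower bound holds because $|B_s/s|>\rho$ implies $\tau<s$. If $A(\rho)\sim2\alpha\log\rho$, both bounds are $\rho^{-\alpha+o(1)}$. ∎

### B.4 Proof of Theorem 3.5

The points $z(u)$, together with the origin, form the boundary of the ellipsoid

$$
\mathcal E=\{(s,x):x^\top Mx\le s(1-s)\}.
$$

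For bounded $f$, centred so that $\int f\,d\pi=0$, put $h(s,x)=\int f(\theta)L_\xi(s,x)\,\pi(d\theta)$. The posterior mean of $f$ has the sign of $h(z(u))$.

**The case $\operatorname{tr}M\ge1$.** Choose $\sigma>0$ with $\sigma I_d\prec S$, and set

$$
f(\theta)=(\sigma\operatorname{tr}M-\xi^\top M\xi)\,\frac{p_\sigma(\xi)}{\mathcal N(\xi\mid0,S)}.
$$

This function is bounded and centred. The product $p_\sigma(\xi)L_\xi(s,x)$ is proportional to a Gaussian density with mean $\sigma x/(1+\sigma s)$ and covariance $\sigma I_d/(1+\sigma s)$. Hence $h(s,x)$ is a positive multiple of

$$
s(1+\sigma s)\operatorname{tr}M-x^\top Mx.
$$

At every $z(u)$ we have $s>0$ and $x^\top Mx=s(1-s)$, so this expression is strictly positive.

**The case $\operatorname{tr}M<1$.** Suppose that $f$ is a centred foregone conclusion. The function $h$ is real-analytic on $(-\varepsilon,\infty)\times\mathbb R^d$ for some $\varepsilon>0$, and solves $\partial_sh+\frac12\Delta h=0$. It vanishes at the origin, is not identically zero, and is nonnegative on $\partial\mathcal E$. By the maximum principle, $h\ge0$ on $\mathcal E$.

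Taylor expansion at the origin gives

$$
h(\lambda^2s,\lambda x)=\lambda^kP(s,x)+O(\lambda^{k+1}),
$$

where $k\ge1$ and $P$ is a nonzero polynomial. It solves the same heat equation, and homogeneity gives $2s\partial_sP+x\cdot\nabla P=kP$. So $\varphi=P(1,\cdot)$ is a nonzero polynomial with

$$
\mathcal A\varphi=-k\varphi,\qquad\mathcal A=\Delta-x\cdot\nabla.
$$

Let $\Omega=\{x^\top Mx<1\}$. For $x\in\Omega$, the point $(\lambda^2,\lambda x)$ lies in $\mathcal E$ for small $\lambda>0$. Thus $\varphi\ge0$ and $\mathcal A\varphi\le0$ on $\Omega$. The strong maximum principle gives $\varphi>0$ there. If $k=1$ then $\varphi(0)=0$, so we must have $k\ge2$.

The function $\chi(x)=\operatorname{tr}M-x^\top Mx$ satisfies $\mathcal A\chi=-2\chi$. Since $\operatorname{tr}M<1$, the closure of $\Omega'=\{\chi>0\}$ lies in $\Omega$. Green's identity for the Gaussian density $p_1$ gives

$$
(2-k)\int_{\Omega'}\chi\varphi\,p_1=\int_{\Omega'}(\chi\mathcal A\varphi-\varphi\mathcal A\chi)\,p_1=\int_{\partial\Omega'}\varphi\,|\nabla\chi|\,p_1>0.
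$$

The left side is at most zero, which is a contradiction. ∎

### B.5 Proof of Proposition 4.1

For $0<s\le1$, define $\rho(s)\ge0$ by

$$
s\rho(s)^2=c^2+d\log(1/s).
$$

Then $\rho$ decreases continuously from $\infty$ to $c$. For $|u|>c$, the definition (5) says that $w(u)=s$ exactly when $|u|=\rho(s)$. Since $s\rho(s)$ is bounded, $w$ is admissible.

Put $\ell=(2\pi)^{-d/2}e^{-c^2/2}$, so that $\{p_s>\ell\}$ is the ball of radius $s\rho(s)$. Fix $\xi$ and define

$$
\Psi(s)=\int(p_s(x)-\ell)_+\,L_\xi(s,x)\,dx.
$$

As $s\downarrow0$, the ball shrinks to the origin and its $p_s$-mass tends to one. Hence $\Psi(0+)=1$. At the other end,

$$
\Psi(1)=\int_{|u|\le c}b(u)\,\mathcal N(u\mid\xi,I_d)\,du.
$$

We have $\partial_sp_s=\frac12\Delta p_s$ and $\partial_sL_\xi=-\frac12\Delta L_\xi$. On the boundary of the ball, $p_s=\ell$ and $|\nabla p_s|=\ell\rho(s)$. Green's identity and the substitution $x=su$ give the surface integral

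$$
-\Psi'(s)=\frac{\ell\,\rho(s)\,s^{d-1}}2\int_{|u|=\rho(s)}L_\xi(s,su).
$$

Differentiating the definition of $\rho$ gives $|ds|=2\rho s^2\,|d\rho|/(d+s\rho^2)$. On the sphere $|u|=\rho(s)$ we also have

$$
\ell s^dL_\xi(s,su)=s^dp_s(su)L_\xi(s,su)=\mathcal N(u\mid\xi,I_d/s).
$$

Integrating over $s\in(0,1)$ therefore yields

$$
1-\Psi(1)=\int_{|u|>c}\frac{|u|^2w(u)}{d+|u|^2w(u)}\,\mathcal N\big(u\mid\xi,I_d/w(u)\big)\,du.
$$

Thus $b(u)\,\mathcal N(u\mid\xi,I_d/w(u))$ is a probability density for every $\xi$. As a function of $\xi$ it is proportional to $L_\xi(z(u))$, so it is an exact model, and it is the only one by Theorem 3.2.

Changing variables from $u$ to $y$ gives the first formula. Integrating it against the Gaussian prior predictive, with $y$ fixed, gives the second. ∎
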